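# Two thirds of the savings: differential approximation for constrained routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing from one depot with an unlimited fleet and one resource constraint per route, such as a capacity with unsplittable demands or a bound on length in a metric. Bazgan, Hassin and Monnot obtained the differential ratio $\frac13$ for this problem, CONSTRAINED VRP, and a matching gives $\frac12$. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with ratio $\frac23-\varepsilon$, for arbitrary symmetric distances. The algorithm recovers this fraction of the optimal Clarke–Wright savings. We also obtain $\frac{11}{17}-\varepsilon$ for asymmetric distances when the constraint consists of time windows and the travel times satisfy the triangle inequality. Both results assume that every customer can be served on its own.

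**Keywords:** differential ratio, approximation algorithm, VRP, savings, local search

## 1 Introduction

The simplest way to serve customers from a depot is to send a separate vehicle to each. Since Clarke and Wright [7], routing heuristics have been guided by the distance that they *save* over this solution. Savings are closely tied to the *differential* ratio $\frac{wor-apx}{wor-opt}$, which locates the value $apx$ of a solution between the worst value $wor$ and the optimum $opt$. An algorithm that recovers a fraction $\rho$ of the optimal savings has differential ratio at least $\rho$.

Bazgan, Hassin and Monnot [3, 4] began the study of this ratio for vehicle routing. Their most general problem in [3] is CONSTRAINED VRP, in which every route has bounded length in an auxiliary metric. It includes capacitated routing with unsplittable demands, and distance constrained routing. They proved the ratio $\frac13$ for it. A maximum weight matching of the feasible pairs of customers gives $\frac12$, because the edges of a path split into two matchings. Such an algorithm appears in [3] for unit demands and metric distances. We know of no earlier ratio above $\frac12$ for unsplittable demands or for distance constraints, even with metric distances.

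More is known when the constraint is absent or only counts customers. The traveling salesman problem has differential ratio $\frac23$ by Hassin and Khuller [9] and Monnot [11], and $\frac34$ by Amano and Makino [1]. For metric distances and at most $k\ge5$ customers per route, the ratio $\frac23$ is proved in [3]; see [14] for the related path packing problems. With unit demands one can build long paths first and cut them afterwards. This fails for general constraints, where any three consecutive customers of a path may be infeasible together. The direct reduction to set packing does not help either. Routes of at most three customers may retain only $\frac23$ of the savings, so the recent 3-set packing algorithm of Wang, Yu and Yu [13] yields $\frac49-\varepsilon$.

We prove that CONSTRAINED VRP is $(\frac23-\varepsilon)$ differential approximable for every fixed $\varepsilon>0$. The distances are symmetric but need not satisfy the triangle inequality. For TIMED VRP, which has asymmetric distances and time windows but no separate capacity, we prove the ratio $\frac{11}{17}-\varepsilon$. In both problems the fleet is unlimited, the constrained resource satisfies the triangle inequality, and single-customer routes are feasible. The exponent of the running time is $2^{O(1/\varepsilon)}$.

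The algorithm takes a fractional solution and tries to distribute its edges among many integral solutions. It does so by a local search in which the weight of an edge is the number of its copies still missing. No edge is used more often than the fractional solution permits, and this bounds the expected number of obstacles met by *every* route. At a local optimum, either almost no copies are missing or we obtain a valid inequality that the fractional solution violates.

Several ingredients come from earlier work. Bounded exchanges for packing problems were analyzed by Hurkens and Schrijver [10] and, with weights, by Arkin and Hassin [2]. Berman [5] showed the benefit of searching with a modified objective. Our Lemma 4 uses finite computation trees and averages the error over their depth, a method also used in [13]. Building a convex combination with prescribed marginals is the idea of iterated packing [12], and rounding inside the ellipsoid method follows Carr et al. [6].

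Section 2 defines the problems and reduces them to packing short routes. Section 3 presents the algorithm and proves the bound for CONSTRAINED VRP. Section 4 applies the same algorithm to TIMED VRP.

## 2 Terminology

There is a *depot* $0$ and there are *customers* $1,\dots,n$. The distances $d_{u,v}\ge0$ and all other data are rational. A *route* is a sequence $(v_1,\dots,v_k)$ of distinct customers, traveled from the depot and back. A solution partitions the customers into any number of feasible routes. An algorithm is a $\rho$ *differential approximation* if it always returns a solution with $wor-apx\ge\rho\,(wor-opt)$. We write $a^+=\max\{a,0\}$.

CONSTRAINED VRP
**Input:** Symmetric distances $d$, symmetric lengths $\ell\ge0$ satisfying the triangle inequality, and a bound $\lambda$.
**Constraint:** Every route, including its two depot edges, has $\ell$-length at most $\lambda$.
**Output:** A solution of minimum total distance.

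TIMED VRP
**Input:** Distances $d$, travel times $\ell\ge0$ satisfying the triangle inequality, a time interval for every customer, and a bound $\lambda$. Both $d$ and $\ell$ may be asymmetric.
**Constraint:** Every route leaves the depot at time $0$, serves each of its customers within that customer's interval, and returns by time $\lambda$. Waiting is allowed.
**Output:** A solution of minimum total distance.

As in [3], we assume throughout that every single-customer route is feasible. By the triangle inequality, a contiguous part of a feasible route is feasible.

The *savings* of an edge between customers are $s_{u,v}=d_{u,0}+d_{0,v}-d_{u,v}$. The savings of a solution are the sum of $s$ over its edges between customers. Let $sav\ge0$ be the largest savings of a solution.

**Lemma 1.** *Let $0\le\rho\le1$. A solution with savings at least $\rho\cdot sav$ is a $\rho$ differential approximation.*

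*Proof.* Let $W=\sum_v(d_{0,v}+d_{v,0})$. The value of a solution is $W$ minus its savings, and $W\le wor$. Hence
$$wor-apx\ge (wor-W)+\rho\cdot sav\ge\rho\,(wor-W+sav)=\rho\,(wor-opt).\qquad\square$$

Fix an integer $K\ge2$. A *piece* is a feasible route with between $2$ and $K$ customers in which every edge between customers has positive savings. The pieces can be listed in polynomial time. A *packing* is a set of pieces with no common customer. A *fractional packing* is a vector $x\ge0$ indexed by the pieces, with $\sum_{P\ni v}x_P\le1$ for every customer $v$. We write $s(x)$ for its savings.

**Lemma 2.** *Some packing has savings at least $(1-\frac1K)\,sav$.*

*Proof.* Number the edges between customers along each route of an optimal solution. Delete those with nonpositive savings. Then delete the residue class modulo $K$ with the least remaining savings. The remaining paths with at least one edge are pieces. $\square$

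We also use the following result of Grötschel, Lovász and Schrijver [8, Section 6.4]. Suppose that a polytope is defined by inequalities of polynomial encoding length and is given by a separation oracle. Then one can find a point in it, or establish that it is empty, in oracle-polynomial time.

## 3 CONSTRAINED VRP

### 3.1 Links

We may assume that $\ell$ is positive on distinct vertices. Indeed, scale $\ell$ and $\lambda$ to integers and replace them by $(n+2)\ell+1$ and $(n+2)\lambda+n+1$. This preserves the triangle inequality and the set of feasible routes.

A *link* is a piece together with one of its edges between customers. Thus the same edge in different pieces gives different links. A link has two *ends*, one at each of its customers. Let $E$ be the set of links. We identify a packing with its set of links, and write $x_e=x_P$ for a link $e$ of $P$.

For a piece $P=(v_1,\dots,v_k)$ and $i<k$, let $t_i$ be the $\ell$-length of the path $(0,v_1,\dots,v_i)$. Put $t_k=\lambda-\ell_{0,v_k}$. Then
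$$t_{i+1}\ge t_i+\ell_{v_i,v_{i+1}},\qquad \ell_{0,v_i}\le t_i\le\lambda-\ell_{0,v_i},\qquad t_1\le\lambda/2\le t_k .$$
Give the link $v_iv_{i+1}$ an end of *size* $\lambda-t_i$ at $v_i$ and an end of size $t_{i+1}$ at $v_{i+1}$.

A set of ends at one customer is *allowed* if it has at most one element, or two elements whose sizes sum to at most $\lambda$. A set of links is *admissible* if its ends are allowed at every customer.

**Lemma 3.** *An admissible set $A$ is the set of edges between customers of a solution. This solution has savings $s(A)$.*

*Proof.* The components of $A$ are paths and cycles. The two sizes of a link $uv$ sum to at least $\lambda+\ell_{u,v}>\lambda$, while the sizes at a customer sum to at most $\lambda$. This excludes cycles, including those of two parallel links.

Consider a path with $j$ links, from $u$ to $v$. Its sizes sum to at least $j\lambda$ plus its $\ell$-length. They also sum to at most $(j-1)\lambda+(\lambda-\ell_{0,u})+(\lambda-\ell_{0,v})$. So the path is a feasible route. The customers not met by $A$ are served alone. $\square$

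Sections 3.2 and 3.3 use only Lemma 3 and three properties of allowed sets: they have at most two elements, they are closed under taking subsets, and they can be recognized in polynomial time.

### 3.2 Exchanges

Let $P$ be a piece and $A$ an admissible set. A *plan* for $P$ against $A$ specifies a set of *conflicts* at every customer $v$ of $P$. A conflict $c$ pairs an end of $P$ at $v$ with an end of $A$ at $v$, and has a *budget* $b_c\ge0$. We require the following.

(a) Any set of ends of $P$ at $v$ is allowed together with the ends of $A$ at $v$ that conflict with none of them.

(b) The budgets of the conflicts of each end of $A$ sum to at most $1$.

(c) A link that belongs to both $P$ and $A$ conflicts with itself.

If a link $e$ of $P$ has a conflict, its *rate* $r_e$ is the largest $r\in[0,2]$ such that
$$\sum_{c\ni e}(r-b_c)^+\le r. \tag{1}$$
The sum is over the conflicts at both ends of $e$. A link with no conflict has rate $3$.

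Now take a packing $O$ and a plan for each of its pieces. The conflicts form a bipartite multigraph between $O$ and $A$, with degrees at most $4$. For $S\subseteq O$ let $\Gamma(S)\subseteq A$ be its set of neighbors. By (a), the set $(A\setminus\Gamma(S))\cup S$ is admissible.

**Lemma 4.** *Give the links of $O$ weights $\bar w\ge0$ and the links of $A$ weights $w\ge0$. Suppose that $\bar w(S)\le w(\Gamma(S))$ for every $S\subseteq O$ with $|S|\le9^K$. Then*
$$\sum_{e\in O}r_e\bar w_e\le2\Big(1+\frac1K\Big)w(A).$$

*Proof.* A link of $O$ with no conflict has weight $0$ and can be ignored. For a conflict $c$, let $e(c)\in O$ and $f(c)\in A$ be its links. Define $g^0_c=0$ and
$$g_c^{t+1}=\Bigg(\bar w_{e(c)}-\sum_{c'\ni e(c),\,c'\ne c}\Big(w_{f(c')}-\sum_{c''\ni f(c'),\,c''\ne c'}g^t_{c''}\Big)\Bigg)^+ .$$
By induction, $g^t_c$ is nondecreasing in $t$. We claim that
$$\sum_{c\ni f}g_c^t\le w_f\qquad(f\in A,\ t\le K). \tag{2}$$

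Unfold the recursion into a tree whose root is a copy of $f$. For each $c\ni f$ with $g_c^t>0$, attach a copy of $e(c)$. Below it attach a copy of $f(c')$ for every other conflict $c'$ of $e(c)$. Continue from each such copy with $t-1$, using its conflicts other than $c'$. The tree contains at most $4(1+9+\dots+9^{K-1})\le9^K$ copies of links of $O$. If $\mu$ counts copies, then
$$\sum_{c\ni f}g_c^t-w_f=\sum_{e\in O}\mu_e\bar w_e-\sum_{f'\in A}\mu_{f'}w_{f'} .$$
For any conflict $c$, every copy of $e(c)$ is joined through $c$ to a copy of $f(c)$, and these copies are distinct. Thus $\mu_{e(c)}\le\mu_{f(c)}$. With $S_j=\{e\in O:\mu_e\ge j\}$, the right side is therefore at most $\sum_{j\ge1}\big(\bar w(S_j)-w(\Gamma(S_j))\big)\le0$. This proves (2).

By (2), $\sum_cg_c^K\le w(A)$. Choose $t<K$ with $\sum_c(g_c^{t+1}-g_c^t)\le w(A)/K$, and put $\alpha_f=w_f-\sum_{c\ni f}g_c^t\ge0$. For every $e\in O$ and $c\ni e$, the recursion gives
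$$\bar w_e\le\sum_{c'\ni e}g_{c'}^{t+1}+\sum_{c'\ni e,\,c'\ne c}\alpha_{f(c')} .$$
By (1) there are numbers $\pi_c\ge(r_e-b_c)^+$, for $c\ni e$, with sum $r_e$. Multiply the last inequality by $\pi_c$ and add over $c\ni e$. Since $r_e\le2$ and $r_e-\pi_c\le b_c$, we obtain
$$r_e\bar w_e\le2\sum_{c\ni e}g_c^{t+1}+\sum_{c\ni e}b_c\,\alpha_{f(c)} .$$
By (b), the budgets at a link of $A$ sum to at most $2$. Summing over $e$ gives
$$\sum_er_e\bar w_e\le2\sum_cg_c^{t+1}+2\sum_f\alpha_f\le2w(A)+\frac2Kw(A).\qquad\square$$

### 3.3 The algorithm

Let $0<\rho\le1$ be a rational constant. We say that the links are *$\rho$-balanced* if the following holds. Let $x$ be any fractional packing, and let $A$ be any random admissible set with $\Pr(e\in A)\le\rho x_e$ for all $e\in E$. Then every piece $P$ has a random plan against $A$ with $\mathbf E[r_e]\ge2\rho$ for all links $e$ of $P$. The plans are used only in the analysis.

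**Theorem 1.** *If the links are $\rho$-balanced, a solution with savings at least $(\rho-\frac4K)\,sav$ can be found in deterministic polynomial time, for fixed $K$.*

*Proof.* If there is no link then $sav=0$, by Lemma 2. Otherwise let $s_{\max}$ be the largest savings of a link. A single link is admissible, so $s_{\max}\le sav$. Put $\rho'=\rho K/(K+1)$ and $N=4n(K|E|)^2$.

*Local search.* Given a fractional packing $x$, put $m_e=\lfloor\rho'Nx_e\rfloor$. We maintain admissible sets $A_1,\dots,A_N$, initially empty. Let $y_e$ be the number of these sets that contain $e$, and let $w_e=m_e-y_e$.

A *move* adds at most $9^K$ links to one set and removes at most $4\cdot9^K$ links from it. It must keep the set admissible, keep $w\ge0$, and decrease
$$\Phi=\sum_{e\in E}\binom{w_e}{2}.$$
We perform moves until none exists. This takes polynomial time, since $\Phi$ is an integer between $0$ and $|E|N^2$. Consider the final values, and put $\bar w_e=(w_e-1)^+$.

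*A valid inequality.* Let $O$ be any packing, with any plans against $A_i$. We check the hypothesis of Lemma 4. It suffices to consider sets $S$ whose links have $\bar w_e>0$. Replacing $A_i$ by $(A_i\setminus\Gamma(S))\cup S$ then keeps $w\ge0$. Adding a link $e$ lowers $\Phi$ by $\bar w_e$, and removing a link $f$ raises it by $w_f$. A link $e\in S\cap A_i$ lies in $\Gamma(S)$ by (c), and contributes $0\le w_e-\bar w_e$. So $\Phi$ changes by at most $w(\Gamma(S))-\bar w(S)$. Since no move exists, this is nonnegative for $|S|\le9^K$.

Let $A$ be uniformly distributed among the $A_i$. Then $\Pr(e\in A)=y_e/N\le\rho x_e$. For each piece of $O$ take the random plan given by balance, and take expectations in Lemma 4. We obtain
$$\rho'N\sum_{e\in O}\bar w_e\le\sum_{e\in E}w_ey_e\qquad\text{for every packing }O. \tag{3}$$

*Rounding.* Suppose that $x$ also satisfies this inequality, that is, $\rho'N\sum_ex_e\bar w_e\le\sum_ew_ey_e$. In this case we *accept* $x$. Then
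$$\sum_em_e(w_e-1)\le\sum_ew_e(m_e-w_e),$$
so $\sum_ew_e^2\le\sum_em_e\le nN$. Therefore, for every link,
$$\frac{y_e}N\ge\rho'x_e-\frac{1+\sqrt{nN}}N\ge\rho'x_e-\frac1{K|E|}.$$
The best of the sets $A_i$ thus has savings at least $\rho's(x)-sav/K$. Lemma 3 turns it into a solution.

*Finding $x$.* Consider all inequalities of the form (3), with integers $0\le w_e,y_e\le N$, that hold for every packing. Let $Q_z$ be the polytope of the fractional packings that satisfy them and have $s(x)\ge z$. For each $z=js_{\max}/K$, $j=0,\dots,nK$, run the method of [8] on $Q_z$.

To answer a query $x$, first test the packing constraints and $s(x)\ge z$, and then run the local search. If $x$ is not accepted, (3) separates it from $Q_z$. We stop at the first accepted point. Every point of $Q_z$ would be accepted, so we obtain an accepted point whenever $Q_z$ is nonempty.

By Lemma 2 this happens for some $z\ge(1-\frac2K)\,sav$. The best solution found then has savings at least
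$$\rho'\Big(1-\frac2K\Big)sav-\frac{sav}K\ge\Big(\rho-\frac4K\Big)sav.\qquad\square$$

### 3.4 Plans of rate $\frac43$

We now prove that the links of Section 3.1 are $\frac23$-balanced.

In each piece $(v_1,\dots,v_k)$ choose $j<k$ with $t_j\le\lambda/2\le t_{j+1}$, and call $v_jv_{j+1}$ the *central* link. The *threshold* of the piece at $v_i$ is $\theta=\min\{t_i,\lambda-t_i\}$. The end at $v_i$ that leads toward the middle of the central link has size $\lambda-\theta$, and we call it *long*. The other end has size $\theta$, and we call it *short*. The central link has two long ends. Every other link has a long end at its outer customer and a short end at its inner customer.

Fix a fractional packing $x$, a random admissible set $A$ with $\Pr(e\in A)\le\frac23x_e$ for all $e$, and a piece $P$. At the first and last customers of $P$ we imagine a short end of size $\theta$, whose conflicts are discarded afterwards. We use auxiliary randomness freely, so that an event has subevents of every smaller probability.

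**Conflicts.** Let $v$ be a customer of $P$, with threshold $\theta$. An end of $A$ at $v$ has class $L$ if its size is below $\theta$, class $H$ if its size is above $\lambda-\theta$, and class $M$ otherwise. The *state* of $v$ lists the classes of the ends of $A$ at $v$. The states $MH$ and $HH$ are not allowed. For the others we define the conflicts as follows.

| State | The short end conflicts with | The long end conflicts with |
|---|---|---|
| empty | nothing | nothing |
| $L$, with probability $\frac12$ | $L$ | nothing |
| $L$, with probability $\frac12$ | nothing | $L$ |
| $M$ | nothing | $M$ |
| $LL$ | one $L$ | the other $L$ |
| $LM$ | $L$ | $M$ |
| $H$ | $H$ | $H$ |
| $MM$ | one $M$ | both ends |
| $LH$ | $H$ | both ends |

An end of class $L$ is allowed with either end of $P$, and an end of class $M$ is allowed with the short end. This gives (a). The long end of $P$, if it belongs to $A$, has class $M$. This gives (c).

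Let $H_v$ be the event that the state is $H$, and let $D_v$ be the event that it is $MM$ or $LH$. Put
$$h_v=\Pr(H_v),\qquad \sigma_v=\tfrac23-h_v-\Pr(D_v).$$
Call an end *free* if it has no conflict.

**Lemma 5.** *We have $\sigma_v\ge0$. The short end at $v$ is free with probability at least $\frac13-\frac12h_v$. The long end is free with probability at least $\frac13-\frac12h_v-\sigma_v$.*

*Proof.* Let $q$ be the total $x$-value of the pieces through $v$ whose threshold at $v$ is below $\theta$. Each of them has one end of class $H$ and at most one end of class $L$ at $v$. All other ends at $v$ have class $M$. Hence the numbers $\nu_L,\nu_M,\nu_H$ of ends of $A$ in the three classes satisfy
$$\mathbf E[\nu_L]\le\tfrac23q,\qquad\mathbf E[\nu_H]\le\tfrac23q,\qquad\mathbf E[\nu_M]\le\tfrac43(1-q).$$
Given the state, let $p'$ and $p$ be the probabilities that the short end and the long end are not free. In every state,
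$$\begin{aligned}
\mathbf 1_{H_v}+\mathbf 1_{D_v}&\le\tfrac12\nu_M+\nu_H,\\
p'-\tfrac12\mathbf 1_{H_v}&\le\tfrac12(\nu_L+\nu_M+\nu_H),\\
p+\tfrac12\mathbf 1_{H_v}+\mathbf 1_{D_v}&\le\tfrac12\nu_L+\nu_M+\tfrac32\nu_H.
\end{aligned}$$
The right sides have expectations at most $\frac23$, $\frac23$ and $\frac43$. These are the three claims. $\square$

Choose an event $F_v$ on which the long end at $v$ is free, with $\frac13-\frac12h_v-\sigma_v\le\Pr(F_v)\le\frac13$. Put $C_v=D_v\cup F_v$. Then $\Pr(C_v)\ge1-2\sigma_v-\frac32h_v$, that is,
$$h_v+\tfrac23\Pr(C_v)\ge\tfrac23-\tfrac43\sigma_v. \tag{4}$$

**Budgets.** An end of $A$ with one conflict gives it budget $1$. Exactly on the event $H_v\cup D_v$, one end of $A$ at $v$ has two conflicts. We shall choose an event $X_v\subseteq H_v\cup D_v$. On $X_v$ this end gives budget $1$ to its conflict with the long end and $0$ to the other. Outside $X_v$ it does the opposite. Thus (b) holds.

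Describe an end of a link of $P$ by the list of the budgets of its conflicts. A short end has list $\emptyset$, $(1)$ or $(0)$. A long end may also have list $(1,1)$ or $(1,0)$. The definition of the rate gives the following lower bounds, in terms of the lists at the two ends.

| | $\emptyset$ | $(1)$ | $(1,1)$ | $(0)$ | $(1,0)$ |
|---|---|---|---|---|---|
| $\emptyset$ | 3 | 2 | 2 | 2 | 1 |
| $(1)$ | 2 | 2 | 3/2 | 1 | 1 |
| $(1,1)$ | 2 | 3/2 | 4/3 | 1 | 1 |
| $(0)$ | 2 | 1 | 1 | 0 | 0 |
| $(1,0)$ | 1 | 1 | 1 | 0 | 0 |

Call an end *paid* if its list contains no $0$. Each entry of the table is the number of paid ends, with three corrections:

- $+1$ if one list is $\emptyset$ and the other is $\emptyset$ or $(0)$;
- $-\frac12$ if the lists are $(1,1)$ and $(1)$;
- $-\frac23$ if both lists are $(1,1)$.

The short end at $v$ is unpaid exactly on $X_v$. The long end is paid with probability $\frac13+\sigma_v+\Pr(X_v)$. So taking $\Pr(X_v)=\frac13$ everywhere would give rate $\frac43$ if there were no negative corrections. We choose the events $X_v$ so as to offset them.

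Call an event $X\subseteq H_v\cup D_v$ *even at $v$* if $X\cap H_v$ is selected from $H_v$ by a biased coin belonging to $v$. This coin must be jointly independent of $X\cap D_v$, of $A$, of the conflicts, and of all the events $F_u$. If $X$ is even at $v$, so is $(H_v\cup D_v)\setminus X$.

**Lemma 6.** *Let $e=uv$ be a link of $P$ whose end at $u$ is long, and suppose that $X_v$ has been chosen. Assume the following about the end of $e$ at $v$, where $\tau\ge0$ and $\psi+\tau\le\frac13$.*

1. *It is unpaid exactly on an event $X$ that is even at $v$ and has probability $\psi$.*
2. *It is free with probability at least $\frac13-\frac12h_v-\tau$.*
3. *It has list $(1,1)$ only on $F_u$, and list $(1,0)$ only outside $F_u$.*

*Then there is an event $X_u$, even at $u$ and of probability at most $\frac13$, for which $\mathbf E[r_e]\ge\frac43$.*

*Proof.* Let $G$ be the event that the end of $e$ at $v$ is free, and put $Z=G\cup X$. We first show that
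$$\Pr(C_u\cap Z)\ge\psi-\tfrac23\tau-\tfrac23\big(1-\Pr(C_u)\big). \tag{5}$$
Let $p$ be the bias of the coin that defines $X$, and let $\delta=\Pr(X\cap D_v)$. Thus $\psi=ph_v+\delta$. Put $Y=G\cup(X\cap D_v)$, which is disjoint from $H_v$. By independence,
$$\begin{aligned}
\Pr(C_u\cap Z)&=\Pr(C_u\cap Y)+p\Pr(C_u\cap H_v)\\
&\ge\tfrac23\Pr(C_u\cap Y)+\min\{p,\tfrac23\}\Pr(C_u\cap H_v)\\
&\ge\gamma-\tfrac23\big(1-\Pr(C_u)\big),
\end{aligned}$$
where $\gamma=\frac23(\Pr(G)+\delta)+\min\{p,\frac23\}h_v$.

Suppose that $p\le\frac23$. Since $\delta\le\frac23-h_v$, we have $\Pr(G)\ge\frac12\delta-\tau$, and so $\gamma\ge\psi-\frac23\tau$. If instead $p>\frac23$, then
$$\gamma\ge\tfrac23\big(\tfrac13+\tfrac12h_v+\delta-\tau\big)\ge\tfrac29+\tfrac13\psi-\tfrac23\tau\ge\psi-\tfrac23\tau .$$
This proves (5). Together with (4) it gives
$$h_u+\Pr(C_u\cap Z)\ge\psi-\tfrac23\tau-\tfrac43\sigma_u. \tag{6}$$

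By the third assumption, the correction is $+1$ on $F_u\cap Z$. By the same assumption, a negative correction can occur only on $B=(X_u\cap D_u)\setminus Z$, and it is then $-\frac12$. So for any choice of $X_u$,
$$\mathbf E[r_e]\ge\tfrac43+\sigma_u+\Pr(X_u)-\psi+\Pr(F_u\cap Z)-\tfrac12\Pr(B). \tag{7}$$

If $\sigma_u\ge\frac13$, take $X_u=\emptyset$, and (7) gives the claim. Otherwise $\Pr(H_u\cup D_u)>\frac13$, and we choose $X_u$ of probability $\frac13$. If $h_u\ge\frac13$, select it from $H_u$ by a new coin. If $h_u<\frac13$, take all of $H_u$, then as much of $D_u\cap Z$ as is needed, and only then part of $D_u\setminus Z$. In each case $X_u$ is even at $u$.

If $\Pr(B)=0$, the claim follows from (7). Otherwise $\Pr(B)=\frac13-h_u-\Pr(D_u\cap Z)$, and (7) and (6) give
$$\begin{aligned}
\mathbf E[r_e]&\ge\tfrac43+\sigma_u+\tfrac16-\psi+\tfrac12\big(h_u+\Pr(C_u\cap Z)\big)\\
&\ge\tfrac43+\tfrac13\sigma_u+\big(\tfrac16-\tfrac12\psi-\tfrac13\tau\big)\ \ge\ \tfrac43.\qquad\square
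\end{aligned}$$

**Lemma 7.** *Let $e=uv$ be the central link of $P$. There are events $X_u$ and $X_v$, even at $u$ and at $v$ respectively and each of probability at most $\frac13$, for which $\mathbf E[r_e]\ge\frac43$.*

*Proof.* Put $R_u=H_u\cup(D_u\cap F_v)$ and $R_v=H_v\cup(D_v\cap F_u)$.

First suppose that one of these events, say $R_v$, has probability at least $\frac13$. Recall that $\Pr(F_u)\le\frac13$. Let $X_v$ consist of $D_v\cap F_u$ and a part of $H_v$ selected by a new coin, so that $\Pr(X_v)=\frac13$. The end of $e$ at $v$ is unpaid on the even event $(H_v\cup D_v)\setminus X_v$, whose probability is $\psi=\frac13-\sigma_v$. Lemma 5 gives the second assumption of Lemma 6 with $\tau=\sigma_v$. The third holds because $X_v\cap D_v=D_v\cap F_u$. Lemma 6 now supplies $X_u$.

Now suppose that both events have probability below $\frac13$. Extend $R_u$ within $D_u$ to an event $X_u$ of probability $\varphi_u=\min\{\frac13,\frac23-\sigma_u\}$, and extend $R_v$ likewise. These events are even, since they contain $H_u$ and $H_v$. Let $a$ be the sum of the probabilities of the two added parts. Choose these parts so that together they cover as much of $D_u\cap D_v$ as possible, namely probability $\min\{a,\Pr(D_u\cap D_v)\}$.

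A negative correction occurs only where an added part lies outside $D_u\cap D_v$, or where the two added parts overlap. This has probability at most $(a-\Pr(D_u\cap D_v))^+$. On $F_u\cap F_v$ the correction is $+1$. Put
$$\varphi=\varphi_u+\varphi_v,\qquad\sigma=\sigma_u+\sigma_v,\qquad\kappa=h_u+h_v+\Pr(C_u\cap C_v).$$
Then $a-\Pr(D_u\cap D_v)=\varphi-\kappa+\Pr(F_u\cap F_v)$, and therefore
$$\mathbf E[r_e]\ge\tfrac23+\sigma+\varphi-\tfrac23(\varphi-\kappa)^+ .$$
Both $\sigma_u+\varphi_u$ and $\sigma_v+\varphi_v$ are at least $\frac13$, so we are done if $\varphi\le\kappa$. Otherwise
$$\mathbf E[r_e]\ge\tfrac23+\sigma+\tfrac13\varphi+\tfrac23\kappa. \tag{8}$$

We have $\Pr(C_u\cap C_v)\ge(\Pr(C_u)+\Pr(C_v)-1)^+\ge\frac23(\Pr(C_u)+\Pr(C_v)-1)$. By (4) it follows that $\kappa\ge\frac23-\frac43\sigma$. If $\varphi=\frac23$, then (8) gives $\mathbf E[r_e]\ge\frac43+\frac19\sigma$.

In the remaining case we may assume that $\varphi_u=\frac23-\sigma_u$, so that $\sigma+\varphi\ge1$. Since $\kappa\ge0$, we also have $\kappa\ge\frac34(\frac23-\frac43\sigma)=\frac12-\sigma$. Now (8) gives $\mathbf E[r_e]\ge1+\frac13(\sigma+\varphi)\ge\frac43$. $\square$

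**Theorem 2.** *For every fixed $\varepsilon>0$,* CONSTRAINED VRP *with feasible single-customer routes has a deterministic polynomial time algorithm that returns a solution with savings at least $(\frac23-\varepsilon)\,sav$. In particular, it is $(\frac23-\varepsilon)$ differential approximable.*

*Proof.* Fix $x$, $A$ and $P$ as above. Apply Lemma 7 to the central link, and then proceed outward in both directions. The next link $uv$ has its short end at a customer $v$ for which $X_v$ has been chosen, is even, and has probability at most $\frac13$. Lemma 6 applies with $X=X_v$ and $\tau=0$. Its second assumption follows from Lemma 5, and its third holds because a short end has at most one conflict. It supplies an event $X_u$ with which we continue.

Every link of $P$ obtains expected rate at least $\frac43$, so the links are $\frac23$-balanced. Apply Theorem 1 with $K\ge4/\varepsilon$, and then Lemma 1. $\square$

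In $k$WVRP each customer $v$ has an unsplittable demand $q_v\in[0,k]$, and the total demand of a route is at most $k$. As observed in [3], this is CONSTRAINED VRP with $\ell_{u,v}=(q_u+q_v)/2$, $q_0=0$ and $\lambda=k$.

**Corollary 1.** *For every fixed $\varepsilon>0$, $k$WVRP with symmetric distances is $(\frac23-\varepsilon)$ differential approximable, even when the capacity $k$ is part of the input.*

MIN METRIC DISTANCE is the case in which $d$ is a metric and $\ell=d$.

**Corollary 2.** *For every fixed $\varepsilon>0$, feasible instances of* MIN METRIC DISTANCE *are $(\frac23-\varepsilon)$ differential approximable.*

## 4 TIMED VRP

In Section 3 any two short ends could be joined, which may reverse part of a route. This is no longer possible, so we use different allowed sets and a simpler plan.

Fix feasible service times $t_1,\dots,t_k$ for each piece $(v_1,\dots,v_k)$. The *stamp* of the piece at $v_i$ is the pair $(t_i,i)$, and stamps are compared lexicographically. The link $v_iv_{i+1}$ has a *leaving* end at $v_i$ and an *arriving* end at $v_{i+1}$. Each end carries the stamp of the piece at its customer. A set of ends at a customer is allowed if it has at most one end of each kind and, when it has both, the arriving stamp is at most the leaving stamp.

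Lemma 3 holds for these links. Stamps increase strictly along a link and do not decrease at a customer, so an admissible set consists of directed paths. On such a path, serve the last customer at the time of its arriving end, and every other customer at the time of its leaving end. These times lie in the intervals and respect the travel times. Each such time $t$ at a customer $v$ satisfies $\ell_{0,v}\le t\le\lambda-\ell_{v,0}$, so the path is a feasible route. Hence Theorem 1 applies.

**Theorem 3.** *For every fixed $\varepsilon>0$,* TIMED VRP *with feasible single-customer routes has a deterministic polynomial time algorithm that returns a solution with savings at least $(\frac{11}{17}-\varepsilon)\,sav$. In particular, it is $(\frac{11}{17}-\varepsilon)$ differential approximable.*

*Proof.* By Theorem 1 and Lemma 1, it suffices to show that the links are $\rho$-balanced for $\rho=\frac{11}{17}$. Fix $x$, a random admissible set $A$ with $\Pr(e\in A)\le\rho x_e$ for all $e$, and a piece $P$. As before, we imagine the missing ends at the first and last customers of $P$.

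At a customer $v$ of $P$, each end of $A$ has a *parallel* conflict with the end of $P$ of the same kind. An arriving end of $A$ whose stamp is later than that of $P$ also has a *cross* conflict with the leaving end of $P$. Likewise, a leaving end of $A$ whose stamp is earlier has a cross conflict with the arriving end of $P$. Since $A$ is admissible, there is at most one cross conflict at $v$.

An end of $A$ with one conflict gives it budget $1$. An end with two conflicts gives $0.4$ to the parallel one and $0.6$ to the cross one. Conditions (a), (b) and (c) hold.

Give each end of $P$ the *value* $1.1$. Subtract $0.2$ if it has a parallel conflict, and subtract $0.5$ if there is a cross conflict at its customer. There are five possibilities.

| Budgets of the conflicts | $\emptyset$ | $(1)$ | $(0.4)$ | $(0.6)$ | $(1,\,0.6)$ |
|---|---|---|---|---|---|
| Value | 1.1 | 0.9 | 0.4 | 0.6 | 0.4 |

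We claim that the rate of a link is at least the sum $r$ of the values of its ends. This is clear if the link has no conflict. Otherwise $r\le2$, and we check (1).

With one conflict, (1) always holds. With two conflicts, it holds if $r$ is at most the sum of the two budgets, and the table shows that this is so. With more conflicts, one end has list $(1,0.6)$. According as the other list is $(1)$, $(0.4)$, $(0.6)$ or $(1,0.6)$, the sum $r$ is $1.3$, $0.8$, $1$ or $0.8$. The left side of (1) is then $1.3$, $0.6$, $0.8$ or $0.4$. This proves the claim.

Each piece through $v$ has at most one end of each kind there, and at most one end that would cause a cross conflict. So a given end of $P$ has a parallel conflict with probability at most $\rho$, and a cross conflict occurs at $v$ with probability at most $\rho$. Therefore every link $e$ of $P$ satisfies
$$\mathbf E[r_e]\ge2\,(1.1-0.7\rho)=2\rho.\qquad\square$$

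Taking every interval to be $[0,\lambda]$ leaves only the bound on the $\ell$-length of a route.

**Corollary 3.** *For every fixed $\varepsilon>0$, the versions of* CONSTRAINED VRP *and $k$WVRP with asymmetric distances and feasible single-customer routes are $(\frac{11}{17}-\varepsilon)$ differential approximable.*
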